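# Consistency of Collapsed Variational Bayes for Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Collapsed variational Bayes (CVB) is a standard method for fitting latent Dirichlet allocation (LDA). It optimizes a tighter bound than ordinary mean-field inference, but whether it recovers the topics has remained unknown. We settle this question for corpora in which both the number and the length of the documents grow. CVB is consistent for all linearly independent topics if and only if every Dirichlet parameter of the fitted topic proportions equals $1/2$. This choice, the Jeffreys prior, works without anchor words and without Dirichlet data. Under regularity conditions it attains the error rate known for the exact integrated likelihood. In contrast, a correctly specified prior with any parameter above $1/2$ makes CVB inconsistent for every positive topic matrix. The popular zeroth-order approximation, CVB0, is inconsistent at such matrices under every correctly specified prior. The results on CVB rest on an explicit formula for its limit, in which collapsing acts as a penalty on the $\chi^2$-information between a word and its topic.

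## 1 Introduction

Topic models describe each document as a mixture of a few distributions over words. These distributions, the topics, are what a user inspects after fitting the model. In LDA [5] their posterior is intractable, so they are usually estimated with approximate inference.

CVB [15] is one of the main approximations. It integrates out the topics and the topic proportions exactly, and factorizes only the topic assignments. CVB and its simplification CVB0 [3, 7] are widely used because they predict well.

But a tighter bound need not have a better maximizer. Does CVB find the true topics when the data are plentiful? How does the answer depend on the prior?

**Main idea.** Consider $D$ documents of $N$ words each, with a fixed vocabulary size $V$ and a fixed number $K\ge2$ of topics. The true topics $\beta_1,\dots,\beta_K$ are the columns of a $V\times K$ stochastic matrix $B_0=(\beta_{vk})$. (Stochastic matrices here have unit column sums.) Each document independently draws proportions $\theta_d$ from a law $G$ on the simplex. Each of its words then draws an assignment $z_{di}\sim\theta_d$ and a value $w_{di}\sim\beta_{z_{di}}$.

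We fit LDA with a $\mathrm{Dir}(\alpha_1,\dots,\alpha_K)$ prior on the proportions and a $\mathrm{Dir}(\eta,\dots,\eta)$ prior on each topic. Let $n_{dk}$ count the assignments to topic $k$ in document $d$. Let $\nu_{vk}$ count the assignments of word $v$ to topic $k$, and put $\nu_k=\sum_v\nu_{vk}$. Up to a constant, the collapsed model is
$$
\log p(w,z)=\sum_{d,k}\log\Gamma(\alpha_k+n_{dk})+\sum_k\Big[\sum_v\log\Gamma(\eta+\nu_{vk})-\log\Gamma(V\eta+\nu_k)\Big].
$$
CVB maximizes
$$
\mathbb E_q[\log p(w,z)-\log q(z)]\quad\text{over}\quad q(z)=\prod_{d,i}\phi_{di}(z_{di}). \tag{1}
$$
Write $m_{dk},\mu_{vk},\mu_k$ for the means of $n_{dk},\nu_{vk},\nu_k$ under $q$. The CVB estimate is the variational posterior mean of the topics at a global maximizer,
$$
\hat B_{vk}=\frac{\eta+\mu_{vk}}{V\eta+\mu_k}. \tag{2}
$$

Why is consistency in doubt? A long document reveals its word distribution $B_0\theta_d$. Any topics whose convex hull contains the true topics fit these distributions perfectly. They form the set
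$$
\mathcal F=\{B\text{ stochastic}: B_0=BM\text{ for some }K\times K\text{ stochastic }M\}.
$$
The terms of order $N$ in a document's bound cannot distinguish the members of $\mathcal F$. The terms of order one make the choice, and the variational error is of that same order.

We compute these terms. Put $a_k=\alpha_k-\frac12$ and
$$
\chi(B,t)=\sum_{v,k}\frac{t_kB_{vk}^2}{(Bt)_v}\in[1,K].
$$
Then $\chi-1$ is the $\chi^2$-information between a word and its assignment in a document with proportions $t$. We show that CVB asymptotically maximizes
$$
J(B)=\mathbb E_{\theta\sim G}\Big[\sum_ka_k\log(M\theta)_k-\tfrac12\chi(B,M\theta)\Big],\qquad B\in\mathcal F. \tag{3}
$$
The second term comes from collapsing. It always favors the truth, by a data processing inequality. The first term can favor wrong topics, and it vanishes identically only when every $\alpha_k$ is $1/2$.

Section 2.1 establishes this limit. Section 2.2 characterizes consistency and gives a rate. Section 2.3 treats CVB0, and Section 2.4 works out an example. The supplement contains the full proofs.

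**Related work.** Two lines of research are closest to this paper.

The first analyzes variational inference for LDA. Minka and Lafferty [10] observed numerically that the uncollapsed bound prefers extreme topics. Mukherjee and Blei [11] showed that collapsing improves a long document's bound by $O(K-1)$, so that the gain per word vanishes. We identify this gain and show that it decides which topics are learned. Asuncion et al. [3] noted that the updates of several algorithms differ mainly by offsets in the hyperparameters, including an offset of $1/2$. Further interpretations of CVB0 appear in [7, 14].

Among recovery results, Awasthi and Risteski [4] analyze simplified variational updates under anchor-word or nearly disjoint support conditions. Other work bounds the risk of fitted distributions [13], bounds the divergence to the full and collapsed posteriors [19], or exhibits an instability in high dimensions [8]. To our knowledge, no earlier result decides whether CVB is consistent for the topics.

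The second line studies other estimators. Topics can be recovered from anchor words [2], from Dirichlet moments [1], or from the exact posterior [12]. Chen et al. [6] connect the exact integrated likelihood to volume minimization and obtain an error of order $\sqrt{\log(N\vee D)/N}$. CVB selects among the members of $\mathcal F$ by a different criterion.

Our proofs maximize over the local variational factors and treat the resulting bound as a possibly misspecified log likelihood. This technique is due to Westling and McCormick [18] and Wang and Blei [16, 17]. We do not need their local normality conditions.

## 2 Collapsed variational Bayes with long documents

Let $\mathrm{err}(B)=\min_\Pi\|B-B_0\Pi\|$, where $\Pi$ ranges over permutation matrices. We call an estimate *consistent* if its error tends to zero in probability. We call it *inconsistent* if its error exceeds a positive constant with probability tending to one.

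### 2.1 The limit of the CVB estimate

We make three assumptions.

**Assumption 1 (Topics).** $B_0$ has rank $K$ and no zero row.

The second condition says that every word of the vocabulary can occur. The first makes the matrix $M$ in (3) unique, invertible and continuous in $B$ on the compact set $\mathcal F$.

**Assumption 2 (Proportions).** $G$ has an almost everywhere positive density on the simplex, which lies in $L^r$ for some $r>1$.

Every Dirichlet law qualifies, as does every positive bounded density. The fitted prior need not equal $G$.

**Assumption 3 (Growth).** $N,D\to\infty$ with $(\log N)^2/D\to0$.

The number of documents may grow arbitrarily faster than their length, or far more slowly.

**Theorem 1 (The limit of CVB).** *Under Assumptions 1–3, the distance from $\hat B$ to $\arg\max_{\mathcal F}J$ tends to zero in probability.*

*Proof sketch.* We first show that $\hat B$ nearly maximizes an average of per-document bounds. Each bound splits into a goodness-of-fit term and a term that approaches the integrand in (3). The fit term forces $\hat B$ toward $\mathcal F$, where it contributes the same constant $-(V-K)/2$ at every point. Finally, we show that the estimate gains nothing by adapting its span to the noise or by placing documents near its facets. The full proof is in Appendices A and B. ∎

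Theorem 1 shows why anchor words hide the role of the prior. Suppose each topic has a word that no other topic uses. The corresponding rows of $B=B_0M^{-1}\ge0$ force $M^{-1}\ge0$. A stochastic matrix with a nonnegative inverse is a permutation. So $\mathcal F$ contains only relabelings of $B_0$, and CVB is consistent for every $\alpha$.

### 2.2 Consistency and the Jeffreys prior

Without anchor words, the prior matters even in the limit.

**Theorem 2 (Consistency of CVB).** *Fix any $G$ satisfying Assumption 2, and let Assumption 3 hold.*

1. *If $\alpha=(\frac12,\dots,\frac12)$, then CVB is consistent for every $B_0$ satisfying Assumption 1.*
2. *For every other $\alpha$, CVB is inconsistent on a nonempty open set of such $B_0$.*
3. *If $G=\mathrm{Dir}(\alpha)$ and some $\alpha_k>\frac12$, then CVB is inconsistent for every such $B_0$ with positive entries.*

*Proof sketch.* If $B_0=BM$, then the true assignment, the fitted assignment and the word form a Markov chain. The fitted assignment carries strictly more $\chi^2$-information about the word unless $M$ is a permutation. This gives part 1. For parts 2 and 3, we move one topic away from another and compute the change in $J$ exactly. The full proof is in Appendix C. ∎

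Theorem 2 says that a wrong prior can repair an approximate posterior. If the proportions are uniform and the topics are positive, CVB fails with the correct prior and succeeds with the Jeffreys prior.

The value $1/2$ has a classical source. Under this prior, the probability of a sequence of assignments is asymptotically proportional to its maximized likelihood, away from the boundary [9]. The prior then expresses no preference within $\mathcal F$.

We next bound the error under the Jeffreys prior.

**Theorem 3 (Rate).** *Let Assumptions 1–3 hold with $\alpha=(\frac12,\dots,\frac12)$. Suppose $B_0$ has positive entries and the density of $G$ is bounded away from zero and infinity. Then*
$$
\mathrm{err}(\hat B)=O_P\left(\sqrt{\frac{\log(ND)}N}+\frac{\log(ND)}D\right).
$$

*Proof sketch.* We compare $\hat B$ with a slightly enlarged copy of the truth in the same affine hull. Moving a facet outward costs a linear amount of $\chi^2$-information. Moving it inward excludes documents. The full proof is in Appendix D. ∎

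When $D^2\ge N\log(ND)$, this is the rate that Chen et al. [6] obtain for the exact integrated likelihood. Their conditions on the proportions are weaker, but their objective contains an intractable integral for each document.

### 2.3 The zeroth-order approximation

CVB0 [3] iterates the equations
$$
\phi_{dik}\ \propto\ (\alpha_k+m_{dk}-\phi_{dik})\,\frac{\eta+\mu_{vk}-\phi_{dik}}{V\eta+\mu_k-\phi_{dik}},\qquad v=w_{di}, \tag{4}
$$
and reports (2). These equations omit the variances of the counts. We study all their solutions.

**Theorem 4 (Inconsistency of CVB0).** *Let $G=\mathrm{Dir}(\alpha)$ for any $\alpha$, and let $B_0$ have rank $K$ and positive entries. There is $c>0$ such that, with probability tending to one as $N,D\to\infty$, every solution of (4) has $\mathrm{err}(\hat B)\ge c$.*

*Proof sketch.* Equations (2) and (4) imply an estimating equation for the topics. Its mean at the truth is strictly negative. The full proof is in Appendix E. ∎

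Thus CVB and CVB0 differ in the limit. On data drawn with the Jeffreys prior and positive topics, CVB is consistent, while CVB0 has no fixed point near the truth.

### 2.4 An example with two topics

Let $K=V=2$. The two topics give the first word probabilities $\frac12\pm h$, and $G$ is uniform. A document then gives that word probability $\frac12+u$, with $u$ uniform on $[-h,h]$. Members of $\mathcal F$ have topics $\frac12+b\pm R$, where $h+|b|\le R\le\frac12-|b|$.

With the correct prior $\alpha=(1,1)$, up to an additive constant,
$$
2J=\mathbb E\log\Big(1-\frac{(u-b)^2}{R^2}\Big)-\mathbb E\,\frac{R^2-(u-b)^2}{1/4-u^2}\ \le\ -\frac{h^2}{3R^2}-4R^2+\frac{4h^2}3 .
$$
As $h\to0$, this inequality is tight up to $o(h)$ when $b=0$ and $R\asymp\sqrt h$. Hence the maximizers have $R\sim12^{-1/4}\sqrt h$. CVB exaggerates the separation of the topics by a factor of order $h^{-1/2}$. With the Jeffreys prior, its limit is $R=h$ and $b=0$.

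## 3 Discussion

We determined the limit of CVB for LDA with many long documents. The bounded gain from collapsing identifies the topics, provided the prior does not interfere. The Jeffreys prior is the only Dirichlet prior that never interferes.

Theorems 1–3 concern global maximizers with fixed hyperparameters. They do not show that coordinate ascent reaches those maximizers, and we do not claim that the rate in Theorem 3 is optimal. Optimization guarantees and growing vocabularies are natural next questions.

# Supplementary Material

Constants $c,C>0$ may change between lines and do not depend on $N$ or $D$. We write $\mathbb E_D$ and $\mathbb P_D$ for averages and fractions over the documents, and often drop the index $d$. A document has empirical word frequencies $x$, word distribution $p=B_0\theta$ and noise $\xi=\sqrt N(x-p)$. The subscript "min" denotes the smallest entry of a vector, and $B^\dagger$ is the pseudoinverse of $B$. "With high probability" means with probability tending to one.

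## A Reduction to per-document bounds

**Lemma 5.** *Let $n$ be a sum of independent Bernoulli variables, with mean $m$ and variance $\sigma^2$. For fixed $b>0$,*
$$
\mathbb E\log\Gamma(b+n)=m\log m-m+(b-\tfrac12)\log(1+m)+\frac{\sigma^2}{2m}+\tfrac12\log2\pi+O\Big(\frac1{1+m}\Big).
$$
*The implied constant depends only on $b$, and $0/0=0$.*

*Proof.* For $m\le1$ every term is bounded, since $\sigma^2\le m$ and $\mathbb En^2\le2$. Let $m>1$. Stirling's formula gives
$$
\log\Gamma(b+n)=n\log n-n+(b-\tfrac12)\log(1+n)+\tfrac12\log2\pi+O\big((1+n)^{-1}\big).
$$
We have
$$
\mathbb E(1+n)^{-1}=\int_0^1\mathbb Es^n\,ds\le\int_0^1e^{-m(1-s)}ds\le1/m.
$$
By Jensen's inequality, $\log m\le\mathbb E\log(1+n)\le\log(1+m)$.

Finally, uniformly for $u\ge0$,
$$
u\log u=(u-1)+\tfrac12(u-1)^2-\tfrac16(u-1)^3+O\big((u-1)^4\big).
$$
Apply this to $u=n/m$, using $|\mathbb E(n-m)^3|\le m$ and $\mathbb E(n-m)^4\le3m^2+m$. It gives $\mathbb E\,n\log n=m\log m+\sigma^2/(2m)+O(1/m)$. ∎

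For one document and a stochastic matrix $B$, define
$$
L(\phi;B)=\sum_{i,k}\phi_{ik}\log\frac{B_{w_ik}}{\phi_{ik}}+\sum_k\mathbb E_\phi\log\Gamma(\alpha_k+n_k)-c_N(x),
$$
with the normalization
$$
c_N(x)=N\sum_vx_v\log x_v+N\log N-N+\sum_ka_k\log N+\tfrac K2(1+\log2\pi).
$$
Let $\ell(B)=\max_\phi L(\phi;B)$ and $Q(B)=\mathbb E_D\,\ell(B)$. Also put
$$
\lambda(t)=\sum_ka_k\log(t_k+1/N),\qquad X(x,B,t)=\sum_{v,k}\frac{x_vt_kB_{vk}^2}{(Bt)_v^2}.
$$
Note that $X(Bt,B,t)=\chi(B,t)$.

**Lemma 6.** *Let $\phi$ attain $\ell(B)>-\infty$, and put $t=N^{-1}\sum_i\phi_i$.*

*(a) We have $\ell(B)\le-N\,\mathrm{KL}(x\|Bt)+\lambda(t)+C$.*

*(b) If $Nt_{\min}\ge2$ and $Bt>0$, then*
$$
\ell(B)\le-N\,\mathrm{KL}(x\|Bt)+\lambda(t)-\tfrac12X(x,B,t)+\frac C{Nt_{\min}}+\frac1{N(Bt)_{\min}^2}.
$$

*(c) Let $s$ be any probability vector with $Bs>0$. Put $\pi_{vk}(s)=s_kB_{vk}/(Bs)_v$ and $\tilde s_k=\sum_vx_v\pi_{vk}(s)$. Then*
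$$
\ell(B)\ge-N\,\mathrm{KL}(x\|Bs)+\lambda(\tilde s)-\frac12\sum_{v,k}\frac{x_v\pi_{vk}(s)^2}{\tilde s_k}-\frac C{1+N\tilde s_{\min}}.
$$
*The double sum lies in $[0,K]$, and it equals $X(x,B,s)$ if $\tilde s=s$.*

*Proof.* For any $\phi$ with average $t$ and $L(\phi;B)>-\infty$, put
$$
S=\sum_i\mathrm{KL}\big(\phi_i\,\|\,\pi_{w_i\cdot}(t)\big),\qquad T=\sum_k\frac{\sum_i\phi_{ik}^2}{Nt_k}\in[0,K].
$$
The count $n_k$ has mean $Nt_k$ and variance $Nt_k-\sum_i\phi_{ik}^2$. Lemma 5 therefore gives
$$
L(\phi;B)=-N\,\mathrm{KL}(x\|Bt)-S+\lambda(t)-\tfrac12T+O\big((1+Nt_{\min})^{-1}\big). \tag{5}
$$
This proves (a).

For (b), use $|\phi^2-\pi^2|\le2\pi|\phi-\pi|+(\phi-\pi)^2$ and $\pi_{vk}(t)\le t_k/(Bt)_{\min}$. The Pinsker and Cauchy–Schwarz inequalities yield
$$
|T-X(x,B,t)|\le\frac{2\sqrt{2S/N}}{(Bt)_{\min}}+\frac{2S}{Nt_{\min}}.
$$
Hence
$$
-S+\tfrac12|T-X|\le-\frac S2+\frac{\sqrt{2S/N}}{(Bt)_{\min}}\le\frac1{N(Bt)_{\min}^2}.
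$$

For (c), take $\phi_i=\pi_{w_i\cdot}(s)$, whose average is $\tilde s$. The first two terms of (5) then sum to $-N\,\mathrm{KL}(x\|Bs)+N\,\mathrm{KL}(\tilde s\|s)$, and the second divergence is nonnegative. ∎

**Lemma 7.** $Q(\hat B)\ge\sup_BQ(B)-C\log(ND)/D$.

*Proof.* For any corpus-level $\phi$, let $B(\phi)$ be given by (2). By Lemma 5, the topic terms in (1) equal $\sum_{v,k}\mu_{vk}\log(\mu_{vk}/\mu_k)+O(\log ND)$. This sum is $\max_B\sum_{v,k}\mu_{vk}\log B_{vk}$. It exceeds the value at $B(\phi)$ by at most
$$
\sum_k\mu_k\log(1+V\eta/\mu_k)\le KV\eta.
$$
Thus, up to a common constant and uniform errors $O(\log ND)$, the objective (1) equals both $\sum_dL_d(\phi_d;B(\phi))$ and $\max_B\sum_dL_d(\phi_d;B)$. Maximizing over $\phi$ proves the claim. ∎

## B Proof of Theorem 1

Let $f(B,\theta)$ be the integrand in (3). We start with two consequences of the assumptions.

First, for a unit vector $u$, the slab $\{|\langle u,\theta\rangle|\le h\}$ has volume at most $Ch$ in the simplex. Hölder's inequality gives some $\kappa>0$ with
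$$
\sup_{\|u\|=1}G\big(|\langle u,\theta\rangle|\le h\big)\le Ch^\kappa. \tag{6}
$$

Second, the matrices $M$ have no zero row, so compactness gives $(M\theta)_{\min}\ge c\,\theta_{\min}$ uniformly on $\mathcal F$. Likewise $p_{\min}\ge c\,\theta_{\min}$. So $|f|$ has the envelope $C(1+\log(1/\theta_{\min}))$, which is integrable by (6). Hence $J$ is continuous, and $\mathbb E_Df(B,\theta)\to J(B)$ uniformly on $\mathcal F$, in probability.

Let the columns of $U$ be an orthonormal basis for the orthogonal complement of the span of $B_0$. Put
$$
\Lambda=U\big(U^\top\mathrm{diag}(p)U\big)^{-1}U^\top,
$$
with $\Lambda=0$ if $V=K$. Then $\Lambda p=0$ and $\Lambda\,\mathrm{diag}(p)\Lambda=\Lambda$. Given $\theta$, the variable $\xi^\top\Lambda\xi$ has mean $V-K$ and converges in law to $\chi^2_{V-K}$.

**Step 1: A lower bound on $\mathcal F$.** We show that each fixed $B\in\mathcal F$ satisfies
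$$
Q(B)\ge-\tfrac12(V-K)+J(B)-o_P(1). \tag{7}
$$
The vector $\xi-\mathrm{diag}(p)\Lambda\xi$ lies in the span of $B$, and its entries sum to zero. Set
$$
s=M\theta+N^{-1/2}B^\dagger\big(\xi-\mathrm{diag}(p)\Lambda\xi\big).
$$
With high probability $s$ is a positive probability vector. It satisfies $x-Bs=\mathrm{diag}(p)\Lambda\xi/\sqrt N$, so $N\,\mathrm{KL}(x\|Bs)=\frac12\xi^\top\Lambda\xi+o_P(1)$. Both $s$ and $\tilde s$ tend to $M\theta$. By Lemma 6(c),
$$
\big(f(B,\theta)-\tfrac12\xi^\top\Lambda\xi-\ell(B)\big)_+\to0\quad\text{in probability}. \tag{8}
$$

To obtain convergence in $L^1$, apply Lemma 6(c) again, now with $s=M\theta$. It gives
$$
-\ell(B)\le\sum_v\frac{\xi_v^2}{p_v}+C\Big(1+\log\frac1{\theta_{\min}}+\sum_k\log_+\frac{s_k}{\tilde s_k+1/N}\Big).
$$
The first sum has mean $V-1$ and converges in law to $\chi^2_{V-1}$, so it is uniformly integrable. Given $\theta$, the variable $\tilde s_k$ has mean $s_k$ and variance at most $s_k/N$. By Chebyshev's inequality,
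$$
\mathbb E\Big[\frac{s_k}{\tilde s_k+1/N}\,\Big|\,\theta\Big]\le2+Ns_k\,\mathbb P(\tilde s_k<s_k/2\mid\theta)\le6.
$$
So the logarithms are uniformly integrable too, and (8) holds in $L^1$.

The variables $\xi^\top\Lambda\xi$ are uniformly integrable for the same reason as the first sum. The weak law for uniformly integrable arrays now gives (7).

**Step 2: Localization.** Let $t=t_d$ be the average of an optimal $\phi$ for $\ell_d(\hat B)$. By Lemma 7 and (7), $Q(\hat B)\ge-C$ with high probability. Lemma 6(a) then gives
$$
\mathbb E_D\,\mathrm{KL}(x\|\hat Bt)\le C\log N/N. \tag{9}
$$
Pinsker's inequality and $\mathbb E\|\xi\|^2\le1$ imply $\mathbb E_D\|\hat Bt-B_0\theta\|^2=O_P(\log N/N)$.

Let $P$ project onto the orthogonal complement of the span of $\hat B$. Since $\mathbb E_D\theta\theta^\top$ has a positive definite limit,
$$
\|PB_0\|=O_P\big(\sqrt{\log N/N}\big). \tag{10}
$$

The function $B\mapsto\mathbb E\,\mathrm{dist}(B_0\theta,\mathrm{conv}B)^2$ is continuous and vanishes exactly on $\mathcal F$. Its empirical version converges uniformly, because the integrands are uniformly Lipschitz in $B$. Hence $\|\hat B-\bar B\|\to0$ in probability, where $\bar B$ is a nearest point of $\mathcal F$.

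Write $B_0=\bar BM$ and $\hat M=\hat B^\dagger B_0$. It follows that $P\to UU^\top$ and $\hat M-M\to0$ in probability, and that
$$
\mathbb E_D\|t-\hat M\theta\|^2=O_P(\log N/N). \tag{11}
$$

**Step 3: The fit term.** We show that
$$
\mathbb E_D\,N\,\mathrm{KL}(x\|\hat Bt)\ge\tfrac12(V-K)-o_P(1). \tag{12}
$$
For any probability vector $q$ and any vector $y>-1$ with $\langle y,q\rangle=0$, Jensen's inequality gives $\mathrm{KL}(x\|q)\ge\sum_vx_v\log(1+y_v)$.

Fix $R>0$. Let $\zeta$ be $\Lambda\xi\,1\{\|\Lambda\xi\|\le R\}$ minus its conditional mean given $\theta$. Take $y=P\zeta/\sqrt N$ and expand the logarithm:
$$
N\,\mathrm{KL}(x\|\hat Bt)\ge\langle P\zeta,\xi\rangle-\tfrac12\sum_vx_v(P\zeta)_v^2+\sqrt N\,\zeta^\top PB_0\theta-\frac{CR^3}{\sqrt N}.
$$
Since $\mathbb E_D\theta\zeta^\top=O_P(D^{-1/2})$, the third term averages to $o_P(1)$ by (10). Since $UU^\top\zeta=\zeta$, we may replace $P\zeta$ by $\zeta$ and $x$ by $p$ in the first two terms, at an average cost $o_P(1)$.

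The resulting variables are independent across documents and have bounded second moments. Let $\xi_\infty$ be the Gaussian limit of $\xi$ given $\theta$. Its symmetry makes the centering in $\zeta$ vanish in the limit. So the average converges to
$$
\tfrac12\mathbb E\big[\xi_\infty^\top\Lambda\xi_\infty\,1\{\|\Lambda\xi_\infty\|\le R\}\big].
$$
Letting $R\to\infty$ proves (12).

**Step 4: The remaining terms.** Put
$$
e_d=\big(\ell_d(\hat B)+N\,\mathrm{KL}(x_d\|\hat Bt_d)-f(\bar B,\theta_d)\big)_+.
$$
On documents with $\theta_{\min}$ above a fixed threshold, Lemma 6(b) makes $e_d$ uniformly small once $N$ is large and $\|t-M\theta\|+\|x-p\|+\|\hat B-\bar B\|$ is small. By (11), $\mathbb P_D(e>\epsilon)\to0$ in probability for each $\epsilon>0$.

By Lemma 6(a),
$$
e\le C\Big(1+\log\frac1{\theta_{\min}}+\sum_k\log_+\frac1{t_k+1/N}\Big).
$$
We must control the tails of the last sum. The rows of $\hat M$ have norms bounded below with high probability. Slabs form a VC class, so their empirical and true probabilities differ uniformly by $O_P(D^{-1/2})$. By (6), (11) and Markov's inequality, uniformly in $z$,
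$$
\mathbb P_D(t_k\le e^{-z})\le C(e^{-z}+N^{-1/4})^\kappa+O_P\big(D^{-1/2}+N^{-1/2}\log N\big).
$$
Integrate over $z\in[z_0,\log N]$ and use Assumption 3:
$$
\mathbb E_D\Big(\log\frac1{t_k+1/N}-z_0\Big)_+\le Ce^{-\kappa z_0}+o_P(1).
$$
Since $z_0$ is arbitrary and $\log(1/\theta_{\min})$ is integrable, $\mathbb E_De\to0$ in probability.

Together with (12), this gives $Q(\hat B)\le-\frac12(V-K)+J(\bar B)+o_P(1)$. Compare with Lemma 7 and with (7) at a maximizer of $J$. We obtain $J(\bar B)\ge\max_{\mathcal F}J-o_P(1)$. Continuity and compactness finish the proof. ∎

## C Proof of Theorem 2

**Part 1.** If $B_0=BM$ and $M$ has unit column sums, expanding the squares shows that
$$
\chi(B,M\theta)-\chi(B_0,\theta)=\sum_{j,k}\theta_jM_{kj}\sum_v\frac{(B_{vk}-\beta_{vj})^2}{p_v}. \tag{13}
$$
For $B\in\mathcal F$ and interior $\theta$, this is nonnegative. It vanishes only if column $k$ of $B$ equals $\beta_j$ whenever $M_{kj}>0$. In that case all $K$ true topics are columns of $B$.

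So when $a=0$, the maximizers of $J$ are exactly the relabelings of $B_0$. Theorem 1 gives consistency.

**A perturbation.** For parts 2 and 3, it suffices by Theorem 1 to show that no relabeling of $B_0$ maximizes $J$.

Let $B_0$ be positive, and fix $j\ne k$. Form $B_\epsilon$ by replacing $\beta_j$ with $(\beta_j-\epsilon\beta_k)/(1-\epsilon)$. For $0<\epsilon<1$, this matrix lies in $\mathcal F$ whenever $\beta_j\ge\epsilon\beta_k$ entrywise. The proportions become $(M\theta)_j=(1-\epsilon)\theta_j$ and $(M\theta)_k=\theta_k+\epsilon\theta_j$.

Let $\Delta=\sum_v(\beta_{vj}-\beta_{vk})^2/p_v$, a bounded function of $\theta$. By (13),
$$
J(B_\epsilon)-J(B_0)=a_k\mathbb E\log\Big(1+\epsilon\frac{\theta_j}{\theta_k}\Big)+a_j\log(1-\epsilon)-\frac{\epsilon}{2(1-\epsilon)}\mathbb E[\theta_j\Delta]. \tag{14}
$$
If $a_k>0$, monotone convergence shows that the right derivative at zero is
$$
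a_k\mathbb E[\theta_j/\theta_k]-a_j-\tfrac12\mathbb E[\theta_j\Delta]\in(-\infty,\infty]. \tag{15}
$$

**Part 2.** First suppose some $a_j<0$, and pick any $k\ne j$. Since $1\le\chi\le K$, there is a constant $C$, independent of $B_0$ and $\epsilon$, with
$$
J(B_\epsilon)\ge|a_j|\log\frac1{1-\epsilon}-C,\qquad J(B_0\Pi)\le C\ \text{ for all }\Pi.
$$
Fix $\epsilon$ so close to one that the first bound exceeds the second. The positive matrices of rank $K$ with $\beta_j>\epsilon\beta_k$ form the required open set.

Otherwise all the $a$'s are nonnegative and some $a_k>0$. Pick any $j\neq k$. If $a_k\mathbb E[\theta_j/\theta_k]\le a_j$, then $a_j>0$, and the strict Jensen inequality gives $a_j\mathbb E[\theta_k/\theta_j]>a_k$. So the first two terms of (15) have a positive sum for one ordering of the pair. This remains true after each of the finitely many permutations of the coordinates of $\theta$.

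If all topics are close enough to the uniform distribution, then $\Delta$ is uniformly smaller than all these positive sums. On this open set of rank-$K$ matrices, every relabeling of $B_0$ has a direction of ascent within $\mathcal F$.

**Part 3.** Take $k$ with $\alpha_k>\frac12$ and any $j\ne k$. If $\alpha_k\le1$, then $\mathbb E[\theta_j/\theta_k]=\infty$, and (15) is infinite.

If $\alpha_k>1$, then $\mathbb E[\theta_j/\theta_k]=\alpha_j/(\alpha_k-1)$. Positivity gives
$$
\Delta<\sum_v\frac{\beta_{vj}^2+\beta_{vk}^2}{p_v}\le\frac1{\theta_j}+\frac1{\theta_k}.
$$
So (15) strictly exceeds $(\alpha_k-1)\mathbb E[\theta_j/\theta_k]-\alpha_j=0$.

In both cases $B_0$ is not a maximizer. The numbers $\mathbb E\log\theta_k$ are ordered like the $a_k$, so the rearrangement inequality gives $J(B_0\Pi)\le J(B_0)$. No relabeling is a maximizer either. ∎

## D Proof of Theorem 3

Put $\delta=\sqrt{\log(ND)/N}$ and $\rho=\delta+\log(ND)/D$. The error is bounded, so we may assume $\delta\to0$. By Theorem 2, we may relabel so that $\hat B\to B_0$ in probability. All the following statements hold with high probability.

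Hoeffding's inequality gives $\|x_d-p_d\|\le C\delta$ for every $d$. With (9), this gives $\|PB_0\|\le C\delta$. Project $B_0$ onto the span of $\hat B$ and normalize its columns. The result is a stochastic matrix $\tilde B$ with $\|\tilde B-B_0\|\le C\delta$.

Write $\tilde B=\hat BM$. Here $M$ has unit column sums and tends to the identity, but it may have negative entries. Let $\epsilon_+$ and $\epsilon_-$ be the largest positive and negative parts of its off-diagonal entries. Then
$$
\|\hat B-B_0\|\le C(\epsilon_++\epsilon_-+\delta).
$$

**Step 1: A competitor.** Let $q_d$ minimize $\mathrm{KL}(x_d\|q)$ over the probability vectors in the affine hull of $\hat B$, and put $R_d=N\,\mathrm{KL}(x_d\|q_d)$. Comparison with $\tilde B\theta_d$ and Pinsker's inequality give $q_d=\tilde B\theta_d'$, where $\|\theta_d'-\theta_d\|\le C_1\delta$.

In particular $q_d$ is positive. Its first-order condition says that $\sum_vx_{dv}b_v/q_{dv}=1$ for every $b$ in the affine hull.

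Let
$$
W=\big(1-K(C_1+1)\delta\big)I+(C_1+1)\delta\,\mathbf 1\mathbf 1^\top,\qquad B'=\tilde BW^{-1}.
$$
The matrix $B'$ is stochastic and within $C\delta$ of $B_0$. The vector $s=W\theta_d'$ has entries at least $\delta$, and $B's=q_d$. The first-order condition gives $\tilde s=s$. Since $X$ is smooth for matrices near $B_0$, Lemma 6(c) yields
$$
\ell_d(B')\ge-R_d-\tfrac12\chi(\tilde B,\theta_d)-C\delta. \tag{16}
$$

**Step 2: The estimate.** Put $u_d=M\theta_d'$, so that $q_d=\hat Bu_d$. The entries of $x_d$ are bounded below, so $\mathrm{KL}(x_d\|\cdot)$ is uniformly strongly convex. Hence
$$
N\,\mathrm{KL}(x_d\|\hat Bt_d)\ge R_d+cN\|t_d-u_d\|^2.
$$
Since $t_d\ge0$, Lemma 6(a) gives, for every document,
$$
\ell_d(\hat B)\le-R_d-cN\|(u_d)_-\|^2+C. \tag{17}
$$

Now suppose $\theta_{d,\min}\ge C_2(\delta+\epsilon_-)$, with $C_2$ large enough that $u_{d,\min}\ge2\delta$. Then
$$
\ell_d(\hat B)\le-R_d-\tfrac12\chi(\hat B,M\theta_d)+C\delta. \tag{18}
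$$
Indeed, if $\|t_d-u_d\|\le\delta$, this follows from Lemma 6(b). Otherwise Lemma 6(a) gives the stronger bound $-R_d-c\log(ND)+C$.

**Step 3: Comparison.** Define $\chi(\hat B,M\theta)$ by its formula even when $M\theta$ has negative entries. It is bounded, because $\hat BM\theta=\tilde B\theta$ is bounded below.

The algebraic identity (13) holds with $\tilde B$ in place of $B_0$. Its diagonal terms are nonnegative. After averaging over documents, the coefficient of each off-diagonal $M_{kj}$ lies in $[c,C]$. Therefore
$$
\mathbb E_D\big[\chi(\hat B,M\theta)-\chi(\tilde B,\theta)\big]\ge c\epsilon_+-C\epsilon_-. \tag{19}
$$

We need two empirical bounds. For any fixed small $\gamma>0$ and all $j\neq k$,
$$
\mathbb P_D(\theta_{\min}\le h)\le Ch\quad(h\ge\rho),\qquad
\mathbb P_D(\theta_j\ge1-\gamma,\ \theta_k\le h)\ge c_\gamma h\quad(\rho\le h\le\gamma/2). \tag{20}
$$
The density bounds give these inequalities under $G$. Chernoff's inequality and a union bound over dyadic $h$ transfer them to $\mathbb P_D$, since $D\rho\to\infty$.

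Lemma 7 gives $Q(\hat B)\ge Q(B')-C\rho$. Combining it with (16)–(19) and the first part of (20), we get
$$
\epsilon_++N\,\mathbb E_D\|u_-\|^2\le C(\rho+\epsilon_-). \tag{21}
$$

It remains to show $\epsilon_-=O(\rho)$. Suppose $\epsilon_-\ge C_3\rho$ for a large constant $C_3\geq16$. By (21), $\epsilon_+\le C_4\epsilon_-$, with $C_4$ independent of $C_3$. Choose $j\ne k$ with $M_{kj}=-\epsilon_-$, and set $\gamma=1/(8+8C_4)$. If $\theta_j\ge1-\gamma$ and $\theta_k\le\epsilon_-/16$, then
$$
(M\theta)_k\le2\theta_k-(1-\gamma)\epsilon_-+\gamma C_4\epsilon_-\le-\tfrac34\epsilon_-.
$$
For large $C_3$, such documents have $u_k\le-\epsilon_-/2$. By (20), they form a fraction at least $c\epsilon_-$ of the corpus. So (21) gives $N\epsilon_-^3\le C\epsilon_-$, and $\epsilon_-\le C/\sqrt N\le C\rho$. ∎

## E Proof of Theorem 4

Consider a solution of (4) with $\mathrm{err}(\hat B)\le c_0$, for a small constant $c_0$. The entries and the singular values of $\hat B$ are then bounded below. All bounds in this proof are uniform over such solutions.

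Relabel the true topics so that $\|\hat B-B_0\|=\mathrm{err}(\hat B)$. Now $\theta\sim\mathrm{Dir}(\alpha')$, where $\alpha'$ is a permutation of $\alpha$. Put $A=\sum_k\alpha_k$, $\gamma_{dk}=\alpha_k+m_{dk}$ and $t_d=\gamma_d/(N+A)$.

**Step 1: The fitted proportions.** With $v=w_{di}$, write (4) as
$$
\phi_{dik}=\frac{\hat B_{vk}(\gamma_{dk}-\phi_{dik})\,r_{dik}}{Z_{di}},\qquad r_{dik}=\frac{1-\phi_{dik}/(\eta+\mu_{vk})}{1-\phi_{dik}/(V\eta+\mu_k)}\in\Big[\frac\eta{1+\eta},1\Big]. \tag{22}
$$
The normalizer $Z_{di}$ is of order $N$, so $\phi_{dik}\le C\gamma_{dk}/N$. Also
$$
\eta+\mu_{vk}=\hat B_{vk}(V\eta+\mu_k)\ge c\gamma_{dk},
$$
so $r_{dik}=1+O(1/N)$. It follows that
$$
\phi_{dik}=\frac{t_{dk}\hat B_{vk}}{(\hat Bt_d)_v}\,\big(1+O(1/N)\big). \tag{23}
$$

Sum (23) over $i$ and use $m_{dk}\le\gamma_{dk}$. This gives $\sum_vx_v\hat B_{vk}/(\hat Bt)_v\le1+C/N$ for every $k$. Multiply by $\theta_k$, sum over $k$, and apply Jensen's inequality:
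$$
\mathrm{KL}(x\|\hat Bt)\le\mathrm{KL}(x\|\hat B\theta)+C/N.
$$
Pinsker's inequality then yields
$$
\|t-\theta\|\le C\big(\|x-p\|+\|\hat B-B_0\|+N^{-1/2}\big). \tag{24}
$$
For small $c_0$, averaging (24) shows that $\mu_k\ge cND$ for all $k$, with high probability. So in fact $r_{dik}=1+O(1/(ND))$.

**Step 2: An estimating equation.** Define
$$
g_{dk}=\sum_i\hat B_{w_{di}k}\sum_j\frac{\phi_{dij}}{\hat B_{w_{di}j}}-N.
$$
By (2), $\mu_{vj}/\hat B_{vj}=\mu_j+O(1)$. Hence
$$
\sum_dg_{dk}=\sum_{v,j}\hat B_{vk}\frac{\mu_{vj}}{\hat B_{vj}}-ND=O(1). \tag{25}
$$

On the other hand, (22) gives
$$
g_{dk}+N=\Big(1+O\Big(\frac1{ND}\Big)\Big)(N+A-1)\sum_i\frac{\phi_{dik}}{\gamma_{dk}-\phi_{dik}}.
$$
The last sum equals $1-\alpha_k/\gamma_{dk}+\sum_i(\phi_{dik}/\gamma_{dk})^2+O(N^{-2})$. Using (23), we obtain, uniformly in $d$,
$$
g_{dk}=A-1-\Big(1-\frac1{N+A}\Big)\frac{\alpha_k}{t_{dk}}+\sum_v\frac{x_{dv}\hat B_{vk}^2}{(\hat Bt_d)_v^2}+o(1).
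$$

Replacing $1/t_{dk}$ by $\min(1/t_{dk},R)$ only increases this expression. Let $H_k=\sum_v\beta_{vk}^2/p_v$. By (24), (25) and the law of large numbers,
$$
0\le A-1+\mathbb EH_k-\alpha_k\mathbb E\min(1/\theta_k,R)+C_R\|\hat B-B_0\|+o_P(1). \tag{26}
$$

**Step 3: The sign at the truth.** Choose $k$ with $\alpha_k'$ smallest, so that $\alpha_k'\le\alpha_k$. Since $B_0$ is positive, $H_k$ is bounded and strictly smaller than $1/\theta_k$.

If $\alpha_k'\le1$, then $\mathbb E[1/\theta_k]=\infty$. Otherwise $\mathbb E[1/\theta_k]=(A-1)/(\alpha_k'-1)$, and
$$
A-1+\mathbb EH_k-\alpha_k\mathbb E[1/\theta_k]<(A-1)\Big(1-\frac{\alpha_k-1}{\alpha_k'-1}\Big)\le0.
$$
In either case, $A-1+\mathbb EH_k-\alpha_k\mathbb E\min(1/\theta_k,R)$ is strictly negative for a large fixed $R$. So (26) forces $\|\hat B-B_0\|\ge c$ with high probability. There are finitely many relabelings, which completes the proof. ∎
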